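# Isolating the roots of a polynomial system in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a system of $n$ homogeneous integer polynomials in $n+1$ variables, given by a straight-line program of length $L$, whose number of distinct projective roots equals its Bézout number $D$. We give a Las Vegas algorithm that isolates all the roots and decides which are real in $LD^{5/3}$ expected bit operations, up to a factor polynomial in $n$, the degrees, the coefficient size and $\log L$. No assumption is made on the conditioning. Earlier worst-case bounds are at least cubic in $D$, and an eliminant of $f$ has in general quadratic size. If the roots have condition number at most $\kappa$, the factor $D^{5/3}$ can be replaced by $D\log\kappa$. The algorithm builds a piecewise polynomial approximation of a homotopy curve in which one piece serves many paths. It then recovers the few worst conditioned roots together by extrapolation.

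---

The roots of a polynomial system with small integer coefficients can be extremely close. The $n$ quadratic equations
$$(4x_1-1)(x_1-1)=0,\qquad x_{j+1}^2+x_{j+1}=x_j^2\quad(1\le j\le n-2),\qquad x_n^2=x_{n-1}$$
have $D=2^n$ distinct roots, and two of them are at distance at most $2^{1-D/4}$. A uniform working precision must therefore be of order $D$, and storing all the roots at this precision takes $D^2$ bits.

The best worst-case bounds for isolating the roots come from elimination. One computes a univariate polynomial of degree $D$ whose coefficients have about $D$ bits, which can be done in time essentially quadratic in $D$ [7, 10, 19]. One then isolates its roots, for which the known bound is cubic in $D$ [14, 17]. See [2, 6] for analyses of the whole process. However fast the univariate solver is, a method that writes down the eliminant remains quadratic.

Numerical continuation avoids the eliminant. Its classical analyses give a number of steps polynomial in the condition number along the paths [21], or linear in their condition length [13]. This is efficient on average, but the condition number can be exponential in $D$.

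In one variable, Moroz [16] and Imbach and Moroz [11] reached a cost quasi-linear in the degree times the *logarithm* of the condition number. They use piecewise approximations over rings and angular sectors. We apply such approximations to the solution curve of a homotopy, with pieces that may wind many times around the target value of the parameter. At precision $m$, only about $D/m$ pieces are needed, and only about $D/m$ roots remain unresolved. We stop at $m\approx D^{2/3}$ and compute the remaining roots together.

Some ingredients have known ancestors. Polynomial approximations of single paths are used in certified tracking [8, 9]. Treating a cluster of paths as a whole goes back to the Cauchy endgame [15] and to the herds of [9]. Cumulated separation bounds for systems appear in [5], and the tube estimate of Section 2.2 is in the style of [4, 18].

Section 1 states the results. Section 2 constructs the homotopy, and Section 3 approximates its paths. Section 4 describes the root-finding algorithm, and Section 5 gives two applications.

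## 1 Preliminaries

The input is a system $f=(f_1,\dots,f_n)$ of forms in $\mathbb Z[x_0,\dots,x_n]$, of degrees $2\le d_i\le d$. It is given by a division-free straight-line program of length $L$ with integer constants of at most $\tau$ bits. We assume $\|f_i\|_1\le2^\tau$, where $\|\cdot\|_1$ is the sum of the moduli of the coefficients. We let $D_r=d_1\cdots d_r$ and $D=D_n$. The system is *nondegenerate* if it has exactly $D$ roots in $\mathbb P^n(\mathbb C)$. These roots are then simple.

**Notations.** Vectors carry the sup norm, and matrices the induced norm. Logarithms are in base 2. We count bit operations on a random access machine. The notation $O^*(\cdot)$ omits a fixed polynomial in $n,d,\tau,\log L$, and hence all powers of $\log D$.

By running the program modulo a power of two, we can evaluate $f$ and its Jacobian matrix exactly at Gaussian integers of $p$ bits. For all $p$ used below this costs $O^*(Lp)$. It is our only access to $f$.

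### 1.1 Condition number

For a nondegenerate system, let
$$\kappa=2+\max\{\|f'(\zeta)^\dagger\| : f(\zeta)=0,\ \|\zeta\|=1\},$$
where $\dagger$ denotes the pseudo-inverse.

In an affine chart we use the following notion. Let $F$ be a square system of degree at most $d$, and let $\lambda\ge2$. A point $x$ is *$\lambda$-regular* if $\|x\|$, $\|F'(x)^{-1}\|$ and all the $\|F_i\|_1$ are at most $2^\lambda$.

**Lemma 1.** *Let $x$ be $\lambda$-regular.*

- *(a) If $\|F(x)\|\le2^{-4d\lambda}$, then $F$ has exactly one root within $2^{-3d\lambda}$ of $x$. This root is $(\lambda+1)$-regular and lies within $2^{\lambda+1}\|F(x)\|$ of $x$.*
- *(b) If $x$ is a root, Newton's method converges quadratically to $x$ from any point within $2^{-4d\lambda}$ of it.*
- *(c) If $x$ is a root and $\|\tilde F_i-F_i\|_1\le\varepsilon\le2^{-10d\lambda}$ for all $i$, then $\tilde F$ has a $(\lambda+2)$-regular root within $2^{2d\lambda}\varepsilon$ of $x$. It depends holomorphically on $\tilde F$.*

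*Proof.* Within distance 1 of $x$ we have $\|F'\|,\|F''\|\le2^{2d\lambda}$. So $y\mapsto y-F'(x)^{-1}F(y)$ is $\frac14$-Lipschitz on the ball of radius $2^{-3d\lambda}$ around $x$, and (a) is the contraction principle. For (b), a Newton step takes an error $e$ to an error at most $2^{3d\lambda}e^2$. For (c), the point $x$ is $(\lambda+1)$-regular for $\tilde F$, with residual at most $2^{d\lambda}\varepsilon$. Apply (a) and the implicit function theorem. ∎

For the systems below, refining a $\lambda$-regular root to $p$ bits thus costs $O^*(L(p+\lambda))$.

### 1.2 Resultants and univariate tools

The resultant of forms $h_0,\dots,h_r$ in $x_0,\dots,x_r$ is an integer polynomial in their coefficients. It has degree $e_i=\prod_{j\ne i}\deg h_j$ in those of $h_i$, and it vanishes exactly when the forms have a common projective root [3, Ch. 3]. By [22, Lemma 1.3],
$$|\operatorname{Res}(h_0,\dots,h_r)|\le\prod_i\|h_i\|_1^{e_i}.\tag{1}$$
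Let $C$ be the resultant of $h_0,\dots,h_{r-1}$ restricted to $x_r=0$. If $C\neq0$, the Poisson formula [3, Ch. 3] reads
$$\operatorname{Res}(h_0,\dots,h_{r-1},h)=C^{\deg h}\prod_\xi h(\xi),\tag{2}$$
where $\xi$ ranges over the roots of $h_0,\dots,h_{r-1}$ with $\xi_r=1$, with multiplicities.

We use two univariate algorithms.

- A polynomial $\sum g_jy^j$ of degree $q$ can be evaluated at $q$ points, with error $2^{-p}\sum|g_j||y|^j$, in time quasi-linear in $qp$ and polylogarithmic in the exponent range [11, Theorem 1].
- Let $\chi$ be monic of degree $k$ with roots in the unit disk, and let $p\ge k\log k$. One can compute a product of $k$ monic linear factors within $2^{-p}\|\chi\|_1$ of $\chi$ in time quasi-linear in $k^2p$ [20, 17]. We do not need the sharper bound of [17].

**Lemma 2.** *Let $\Phi$ be a vector-valued holomorphic function bounded by $\Lambda$ on the unit disk, and let $0<\delta\le\delta'\le\frac12$. Let $g$, of degree less than $q$, interpolate values of $\Phi$ known within $\varepsilon$ at the points $\delta e^{2\pi\mathrm ij/q}$. Then on $|y|\le\delta'$,*
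$$\|g-\Phi\|\le4\Lambda\delta'^{\,q}+q\varepsilon(\delta'/\delta)^q.$$

*Proof.* The Taylor coefficients of $\Phi$ have norm at most $\Lambda$. Interpolation reduces $y^j$ modulo $y^q-\delta^q$, which changes it by at most $2\delta'^{\,j}$ for $j\ge q$. The errors on the data change the $j$-th coefficient of $g$ by at most $\varepsilon\delta^{-j}$. ∎

### 1.3 Main results

To *isolate* the roots means to compute a real affine chart containing all of them, and pairwise disjoint polydisks in this chart that contain one root each.

**Theorem 1 (Root isolation).** *A Las Vegas algorithm isolates the roots of a nondegenerate system $f$, and decides which of them are real, in an expected number of bit operations in*
$$O^*\!\left(L\,D\,\min(\log\kappa,\;D^{2/3})\right).$$

For $n$ nondegenerate quadrics this is $2^{5n/3}<3.18^n$ times a polynomial in $n$ and $\tau$. The corresponding bound by elimination is $8^n$.

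When $n$ is fixed and $f$ is dense, $L$ is itself of order $d^n$. This factor can be removed.

**Theorem 2 (Dense systems).** *There is an absolute constant $c$ such that, for each fixed $n$, the tasks of Theorem 1 can be carried out for a nondegenerate system given by its coefficients in $O(d^{5n/3+c}\tau^c)$ expected bit operations.*

Nondegeneracy is the analogue of square-freeness, and we do not treat multiple roots. The omitted polynomial factors are not optimized, so we claim no improvement for small fixed $n$. The output has size $O^*(D)$, and we do not know whether the exponent $5/3$ can be lowered to 1.

## 2 A random deformation over rings

We first replace $f(x)$ by $f(\operatorname{adj}(B)x)$ for a random integer matrix $B$. For an $n\times(n+1)$ matrix $W$, let
$$H_i=f_i+\sum_{j=0}^nW_{ij}x_j^{d_i}.$$
Let $W^0$ be the matrix that adds $x_{i-1}^{d_i}-x_i^{d_i}$ to $f_i$. Our homotopy is
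$$W=t\Omega,\qquad\Omega=MW^0+G,$$
where $M$ is a large integer and $G$ is a random matrix of Gaussian integers. We write
$$t(s)=e^{-2\pi(s+\mathrm i\theta)}$$
with a random phase $\theta$, so that $t(s+\mathrm i)=t(s)$. The roots will be followed for real $s$ from 1 to $m_0$, the power of two in $[D^{2/3},2D^{2/3})$.

For $1\le r\le n$, the *system of level $r$* is $H_1,\dots,H_r$ restricted to $x_{r+1}=\dots=x_n=0$. We attach the following objects to it.

- $Z_r(t)$ is its set of roots with $x_r=1$.
- $J$ is its Jacobian matrix with respect to $x_0,\dots,x_{r-1}$.
- $C_r$ is the resultant of its restriction to $x_r=0$.
- $\Delta_r=\operatorname{Res}(H_1,\dots,H_r,\det J)$.

By Euler's relation, $\det J$ vanishes at any root with $x_r=0$. So $\Delta_r\ne0$ exactly when $C_r\ne0$ and $Z_r$ consists of $D_r$ simple roots. Let $\Delta=\prod_r\Delta_r$, and call $t$ *singular* if $\Delta(t\Omega)=0$. The degree of $\Delta_r$ in $W$ is at most $n^2dD_r$, so that of $\Delta$ is at most $E=2n^2dD$.

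Let $\nu_r(t)$ be $D_r$ minus the number of simple roots in $Z_r(t)$. Let $\beta=\lceil\log(16nM)\rceil$. For $\xi\in Z_r(t)$, set
$$\lambda(\xi)=\log\max\left(2^\beta,\ \|\xi\|,\ \|J(\xi)^{-1}\|,\ |H_{r+1}(\xi)|^{-1}\right),$$
where the last term is omitted if $r=n$. The *key* of $\xi$ is $\operatorname{Re}(v\cdot\xi)$, for a random vector $v$ of Gaussian integers.

Finally, let $1/\rho$ be the power of two in $[1000ED,2000ED)$. Let $\Gamma$ be the grid of those $s$ whose real or imaginary part is in $\rho\mathbb Z$. The following lemma collects what we need about the deformation.

**Lemma 3.** *One can choose $M$ and draw $B,G,\theta,v$, all of size $O^*(1)$, so that the following holds with probability at least $1-1/(2D)$, for all $1\le r\le n$ and $1\le m\le m_0$.*

- *(i) Neither $0$ nor any $t(s)$ with $|\operatorname{Im}s|<32\rho$ is singular. The points of $Z_n(0)$ have norm $2^{O^*(1)}$. The set $Z_r(t(1))$ can be approximated in $O^*(LD)$ bit operations.*
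- *(ii) If $s\in\Gamma$ and $0\le\operatorname{Re}s\le3m$, then every point of $Z_r(t(s))$ is $\lambda_m$-regular, where $\lambda_m=2\beta+55m$.*
- *(iii) If $t=0$, or $t=t(s)$ with $s\ge0$ real, then $\sum_{\xi\in Z_r(t)}\lambda(\xi)=O^*(D_r)$.*
- *(iv) $\sum_{|t|\le e^{-\pi m}}\nu_r(t)=O^*(D/m)$.*
- *(v) If $t=0$, or $t=t(s)$ with $s\in\rho\mathbb Z\cap[1,m_0]$, then the keys of any $\xi,\xi'\in Z_r(t)$ differ by at least $\|\xi-\xi'\|$.*

Each of the four random choices will fail with probability at most $1/(8D)$.

### 2.1 Choice of the parameters

*The matrix $B$.* Every component of $\{f_1=\dots=f_r=0\}\subset\mathbb P^n$ has dimension at least $n-r$, and so contains a root of $f$. At this root the Jacobian matrix of $f_1,\dots,f_r$ has rank $r$. The component thus has dimension $n-r$, and the rank is $r$ at its generic point.

By Bertini's theorem, $\det(B)\,\Delta(0)$ is then a nonzero polynomial in the entries of $B$. Its degree is $O^*(D)$. We draw these entries in $[0,K_0)$ with $K_0=2^{O^*(1)}$ large enough. By the Schwartz–Zippel lemma, $\det(B)\,\Delta(0)\neq0$ with high probability.

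A root $\zeta$ of the original system becomes $B\zeta$. The last coordinate of $B\zeta$ has modulus at least $\|\zeta\|$ except with probability $2/K_0$. A union bound gives the estimate on $Z_n(0)$ in (i).

*The starting roots.* We draw the real and imaginary parts of the entries of $G$ and $v$ in $[0,K)$. Here $K=2^{O^*(1)}$ is at least the norm $\|f_i\|_1$ of each new polynomial. We set $M=\mu K$.

At level $r$, the roots of the equations $x_{i-1}^{d_i}=x_i^{d_i}$ are explicit products of roots of unity. They are $O(\log 2n)$-regular, since the Jacobian matrix is bidiagonal with entries of modulus $d_i$. At $t=t(1)$, the system $H/(tM)$ differs from this one by $O(n/\mu)$. So for some $\mu=(2n)^{O(d)}$, independent of $K$, Lemma 1 yields all of $Z_r(t(1))$.

The entries of $\Omega$ have modulus at most $2M$. Hence $2^\beta$ bounds $\|v\|_1$, and it bounds $\|H_i\|_1$ whenever the entries of $W$ are at most $2M+1$.

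*The phase and the keys.* There are at most $E$ singular values. We draw $\theta$ in $\rho\mathbb Z\cap[0,1)$, so the condition on the strip in (i) fails with probability at most $65\rho E<1/(8D)$.

For a fixed vector $y\neq0$, the inequality $|\operatorname{Re}(v\cdot y)|<\|y\|$ has probability at most $3/K$. A union bound gives (v) for $K$ large enough.

### 2.2 Bound on each condition number

Let $\Psi\ne0$ be a polynomial of degree at most $E$ in the $N=n(n+1)$ entries of $G$. We claim that
$$\Pr[\Psi\text{ has a zero within entrywise distance 1 of }G]\le2^{O(N\log N)}E/K^2.\tag{3}$$

For each such $G$, take a Euclidean unit ball centered at such a zero. By Lelong's inequality, the hypersurface $\Psi=0$ has $(2N-2)$-volume at least $\pi^{N-1}/(N-1)!$ in this ball. The balls overlap at most $25^N$ times, and they lie in a product of squares of side $K+3$.

By Wirtinger's theorem, the volume of a complex hypersurface is the sum of the volumes of its $N$ coordinate projections, counted with multiplicity. In this product it is therefore at most $NE(K+3)^{2N-2}$. (See [1] for both facts.) There are $K^{2N}$ values of $G$, so (3) follows.

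Now consider the part of $\Gamma$ where $0\le\operatorname{Re}s\le3m_0$. Its image under $t$ does not depend on $\theta$, and its length modulo $\mathrm i\mathbb Z$ is $O(m_0/\rho)$. Take a net of it with spacing $1/(100M)$, and apply (3) to $G\mapsto\Delta(t(s)\Omega)$ at each point of the net. The total failure probability is at most
$$2^{O(N\log N)}\,\mu m_0E/(\rho K),$$
which is below $1/(8D)$ for a suitable $K=2^{O^*(1)}$.

Moving $s$ by $1/(100M)$ changes the entries of $t\Omega$ by at most $|t|/7$. So for every $s$ in this part of $\Gamma$, the polynomial $\Delta$ has no zero in the polydisk of radius $\eta=|t(s)|/2$ centered at $t(s)\Omega$.

Let $W$ be in the concentric polydisk of radius $\eta/2$, and let $\xi$ be a root of level $r$ with $|\xi_l|=\|\xi\|>1$. Let $y$ be $\xi/\xi_l$ with its coordinate $r$ replaced by 0. Then $|H_i(y)|\le2^\beta/\|\xi\|$ for $i\le r$. Subtracting $H_i(y)$ from $W_{il}$ turns $y$ into a root with $y_r=0$, and so produces a zero of $\Delta$. Hence
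$$\|\xi\|\le2^{\beta+1}/\eta.$$

On the polydisk the roots are holomorphic functions of $W$. Since $\xi_r=1$, the vector $-\partial\xi/\partial W_{ir}$ is the $i$-th column of $J^{-1}$. At the center, Cauchy's inequality gives
$$\|J^{-1}\|\le n2^{\beta+2}/\eta^2\le2^{2\beta}e^{12\pi m}\le2^{\lambda_m}.$$
This proves (ii).

### 2.3 Bounds on cumulated quantities

For $|t|\le1$, inequality (1) bounds $|C_r|$ and $|\Delta_r|$ by $2^{O^*(D_r)}$. Apply (1) and (2) to $h=u\cdot x$, and average the logarithm over the torus $|u_j|=1$. By Jensen's formula, the mean of $\log|u\cdot\xi|$ is at least $\log\|\xi\|$. So for every nonsingular $t$ with $|t|\le1$,
$$|C_r(t)|\prod_{\xi\in Z_r(t)}\|\xi\|\le2^{O^*(D_r)}.\tag{4}$$

Let $\Psi(t)$ be one of $C_r$, $C_{r+1}$ (if $r<n$) and $\Delta_r$. Its degree is $O^*(D_r)$, its roots $t_j$ are singular values, and $\Psi(0)$ is a nonzero integer. For real $s$, the angle between $t(s)$ and $t_j$ is at least $64\pi\rho$, so $|1-t(s)/t_j|\ge\rho$. Hence $|\Psi(t)|\ge2^{-O^*(D_r)}$ at all the points $t$ in (iii).

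At these points, (4) gives $\sum\log\|\xi\|=O^*(D_r)$. Let $h$ be $\det J$ or $H_{r+1}$. The previous bound gives $\sum\log^+|h(\xi)|=O^*(D_r)$, and (2) gives $\sum\log|h(\xi)|\ge-O^*(D_r)$. Therefore $\sum\log^+(1/|h(\xi)|)=O^*(D_r)$. With Cramer's rule, this proves (iii).

By Jensen's formula, $\Delta_r$ has $O^*(D/m)$ roots in $|t|\le e^{-\pi m}$, counted with multiplicity. For (iv), it remains to show that
$$\nu_r(t_0)\le2\operatorname{ord}_{t_0}\Delta_r.$$

Expand the $D_r$ roots as Puiseux series at $t_0$. Normalize each one as a vector $\hat\xi$ with one coordinate $\hat\xi_l=1$ and all coordinates of nonnegative order. By (2),
$$\operatorname{Res}(H_1,\dots,H_r,h)=c^{\deg h}\prod h(\hat\xi)$$
for a series $c$ independent of $h$. Taking a generic linear form for $h$ shows that $\operatorname{ord}c\ge0$. So $\operatorname{ord}\Delta_r\ge\sum\operatorname{ord}\det J(\hat\xi)$, and each term of this sum is nonnegative.

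Exactly $\nu_r(t_0)$ of the series do not tend to a simple root in $Z_r(t_0)$. Consider one of them. Let $j_l$ be the Jacobian determinant in the chart $x_l=1$, and let $\alpha$ be its order along $\hat\xi$. Euler's relation gives $\det J(\hat\xi)=\pm\hat\xi_r\,j_l$.

- If $\alpha=0$, then $\hat\xi$ is holomorphic at $t_0$ and $\hat\xi_r$ must vanish there. So $\operatorname{ord}\det J(\hat\xi)\ge1$.
- If $\alpha>0$, differentiating the equations shows that $d\hat\xi/dt$ has order at least $-\alpha$. The same then holds for $dj_l/dt$, whose order is $\alpha-1$. So $\alpha\ge\frac12$.

Each of these series contributes at least $\frac12$ to the sum, which proves (iv).

## 3 Piecewise approximation over winding sectors

From now on we assume the conclusions of Lemma 3. By (i), each root can be continued along the real $s$-axis, which defines a *path*. In this section we cross one ring, from $s=m$ to $s=2m$.

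**Lemma 4.** *Let $m\le m_0/2$ be a power of two, and let $A\subset Z_r(t(m))$. The endpoints at $s=2m$ of the paths starting in $A$ can be computed in $O^*(Lm^2|A|+LDm)$ bit operations.*

We write $\lambda=\lambda_m$, and we let $Q=O^*(m)$ be the least power of two above $100d\lambda$. A root is stored with error at most $2^{-Q/5}$. By (ii) and Lemma 1, it can be refined at will.

A *branch* is a holomorphic function $\phi$ on a disk of the $s$-plane such that $\phi(s)$ is a simple root in $Z_r(t(s))$. Let $\operatorname{rad}(a,\xi)$ be the largest radius of a disk centered at $a$ that carries a branch with $\phi(a)=\xi$. This radius is 1-Lipschitz along a branch. For real $a$ it is at least $32\rho$.

In the $t$-plane, a disk of radius $R>1$ winds about $2R$ times around the origin. A single branch can therefore contain many paths.

### 3.1 Computing one piece

For a polynomial $g=\sum g_jy^j$ with vector or matrix coefficients, let $\|g\|_*=\sum\|g_j\|4^{-j}$. Then
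$$\sup_{|y|\le1/4}\|g\|\le\|g\|_*\le2\sup_{|y|\le1/2}\|g\|.$$

> **Algorithm 1: One piece**
>
> *Input:* $a\in[m,2m]$, a root $\xi\in Z_r(t(a))$, and $R\in[\rho,m/256]$.
>
> 1. Use the variable $y=(s-a)/(16R)$. Refine $\xi$ to $Q$ bits and set $g\gets\xi$.
> 2. For $q=2,4,\dots,Q/2$: evaluate $g$ at the points $2^{-Q/q}e^{2\pi\mathrm ij/q}$, refine these values by Newton's method to error $2^{-Q}$, and replace $g$ by their interpolating polynomial.
> 3. At the last sample points, compute $J^{-1}$ and $t$ with error $2^{-Q}$. Interpolate them by polynomials $Y$ and $\dot t$.
> 4. Accept $g$ if $\|g\|_*,\|Y\|_*\le2^{2\lambda}$, and if $\|g(0)-\xi\|$, $\|H(g,\dot t)\|_*$ and $\|I-YJ(g,\dot t)\|_*$ are at most $2^{-Q/4}$.

The norms in step 4 are bounded from above within a factor 2. If step 2 or 3 exceeds the time or the precision allowed by the analysis below, we reject.

**Lemma 5.** *Algorithm 1 costs $O^*(Lm^2)$ bit operations. It accepts if $\operatorname{rad}(a,\xi)\ge32R$. Whenever it accepts, $\operatorname{rad}(a,\xi)\ge4R$, and $g$ approximates the branch within $2^{-Q/5}$ on $|s-a|<4R$.*

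*Proof.* There are $O(Q)$ Newton refinements and $O(\log Q)$ rounds of fast Fourier transforms, at precision $O^*(Q)$. The polynomials of step 4 are computed exactly by Kronecker substitution, from evaluations at integers of $O^*(Q^2)$ bits. This gives the cost.

Suppose that $\operatorname{rad}(a,\xi)\ge32R$, and let $\phi$ be the branch. Each point with $|y|\le1$ lies in a square of the grid $\Gamma$ on which $\phi$ and $J^{-1}$ are holomorphic. By (ii) and the maximum principle, both are bounded by $2^\lambda$ for $|y|\le1$.

We claim that after the round $q$, we have $\|g-\phi\|\le2^{-Q/3}$ on $|y|\le2^{-Q/(2q)}$. For the initial constant polynomial, that is for $q=1$, this follows from the Schwarz lemma. Suppose it holds for $q/2$. Then the Newton iterations of round $q$ converge to the values of $\phi$. Lemma 2 bounds the new error by $(2^{\lambda+2}+q)2^{-Q/2}$, which proves the claim.

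At the end, $g$, $Y$ and $\dot t$ are within $2^{-Q/3}$ of $\phi$, $J^{-1}$ and $t$ on $|y|\le\frac12$. The two residuals are then at most $2^{4d\lambda-Q/3}$ on this disk, and the test passes.

Conversely, suppose that the test passes. The error bound on $\dot t$ holds in any case, since $|t|\le1$ for $|y|\le1$. So for $|y|\le\frac14$, the point $g(y)$ is $3\lambda$-regular for the system at $t(s)$, with residual at most $2^{1-Q/4}$. Lemma 1(a) gives a simple root within $2^{-Q/5}$ of $g(y)$, unique within $2^{-9d\lambda}$. By uniqueness, it is holomorphic in $y$ and equals $\xi$ at $y=0$. ∎

### 3.2 Algorithm

Roots wait at positions $a\in\rho\mathbb Z$. At each position they are stored in a search tree ordered by keys. By (ii), (v) and Lemma 1(a), the keys of distinct roots differ by at least $2^{-3d\lambda}$. The stored approximations are therefore accurate enough to decide equality.

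> **Algorithm 2: One ring**
>
> Place the roots of $A$ at position $m$. While some root waits at a position below $2m$:
>
> 1. Take a root $\xi$ waiting at the smallest position $a$.
> 2. Find the largest power of two $R\in[\rho,m/256]$ such that $a\in R\mathbb Z$ and Algorithm 1 accepts. Let $\phi$ be the branch.
> 3. Evaluate $\phi(a+\mathrm ij)$ and $\phi(a+R+\mathrm ij)$ for all integers $|j|\le R$.
> 4. For each $j$ such that $\phi(a+\mathrm ij)$ waits at $a$, remove it and place $\phi(a+R+\mathrm ij)$ at $a+R$.

The radius $R=\rho$ is always accepted. By periodicity, $s\mapsto\phi(s+\mathrm ij)$ is a piece of a path, so the algorithm is correct. With fast multipoint evaluation in step 3, one iteration costs $O^*(Lm^2)$.

### 3.3 Bound on the number of pieces

There are at most $256|A|$ pieces with $R=m/256$. For each smaller $R$, we show that there are $O^*(D/m)$ pieces. Since $R$ takes $O^*(1)$ values, this will prove Lemma 4.

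First, a root that waits at an odd multiple $a$ of $R<m/256$ has radius at most $66R$. We prove this by induction on $a$. The root was placed there by a piece with parameter $R'\le R$ centered at $a-R'$, and it lies at distance less than $2R'$ from the center along the branch.

- If $R'=R$, then $2R$ was tried at the center and rejected. So the center has radius less than $64R$.
- If $R'<R$, then $a-R'$ is an odd multiple of $R'$. So the center has radius at most $66R'\le33R$.

The claim follows from the Lipschitz property.

Now consider a piece with parameter $R<m/256$ and center $(a,\xi)$. Either $a$ is an odd multiple of $R$, or $2R$ was rejected. In both cases
$$4R\le\operatorname{rad}(a,\xi)\le66R.$$
Let $U$ be the maximal disk of its branch. There is a point $\sigma\in\partial U$ at which the branch does not extend. Along any segment of $U$ ending at $\sigma$, the branch does not tend to a simple root in $Z_r(t(\sigma))$, since otherwise the implicit function theorem would extend it. We charge the piece to $t_0=t(\sigma)$. Since $\operatorname{Re}\sigma\ge m/2$, we have $|t_0|\le e^{-\pi m}$.

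Fix $t_0$ and one preimage $\sigma$ of it. Translate the disks of the pieces charged to $t_0$ by elements of $\mathrm i\mathbb Z$, so that their chosen boundary point is $\sigma$. Their centers are within $66R$ of $\sigma$, so they lie in $O(1)$ squares of side $R/2$.

Consider the pieces centered in one of these squares. Their centers have the same real part $a$, because it is a multiple of $R$. Their disks all contain the square. By convexity, they also contain the segment from the middle of the square to $\sigma$, except for its endpoint.

Along the end of this segment there are $D_r$ continuous families of roots. Exactly $\nu_r(t_0)$ of them do not tend to a simple root in $Z_r(t_0)$, and each of our branches is one of these.

Suppose that two pieces give the same family. Their branches then agree on the intersection of their disks, which contains both centers. So each center is obtained from the other by continuation over $\mathrm ij$ for some integer $|j|\le R/2$. All the roots that ever wait at $a$ are present when $a$ becomes the smallest position. The piece computed first would thus have removed the center of the other in step 4, a contradiction.

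Hence $O(\nu_r(t_0))$ pieces with parameter $R$ are charged to $t_0$. Summing over $t_0$ with Lemma 3(iv) concludes the proof of Lemma 4.

## 4 Root finding

We follow the paths of all levels, and we retire a path as soon as it is well enough conditioned. The levels $r<n$ serve only to cancel poles in the final extrapolation.

> **Algorithm 3: Root isolation**
>
> 1. Draw the deformation. Set $m\gets1$ and $A_r\gets Z_r(t(1))$ for $1\le r\le n$.
> 2. Retire from $A_r$ every root with $\lambda(\xi)\le m/(20d)$, and none with $\lambda(\xi)>m/(10d)$. From each retired root of level $n$, compute a root of $f$ by Newton's method.
> 3. If $A_n\ne\emptyset$ and $m<m_0$, advance all the $A_r$ with Algorithm 2, double $m$, and go to step 2.
> 4. If $A_n\ne\emptyset$, compute the remaining roots of $f$ by Lemma 6.
> 5. Certify the $D$ roots and decide which are real.

**Lemma 6.** *At step 4, the roots of $f$ not yet obtained can be computed to any precision in $O^*(D)$, using $O^*(LD^3/m_0^2)$ bit operations.*

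### 4.1 Retired paths

The test in step 2 needs $O^*(m)$ bits of each root. By Lemma 3(iii), after this step
$$|A_r|=O^*(D/m).\tag{5}$$

Let $\xi$ be retired at position $m$, and put $\lambda=m/(10d)\ge\beta$. For $|t|\le e^{-\pi m}$, the polynomials $H_i$ differ from those at $t(m)$ by at most $2^{\beta+1}e^{-\pi m}\le2^{-40d\lambda}$. By Lemma 1(c), $\xi$ extends to a holomorphic simple root $\xi(t)$ on this whole disk, within $2^{-38d\lambda}$ of $\xi$. Newton's method therefore gives $\xi(0)$.

If $r<n$, then $H_{r+1}(\xi(t))$ stays within $\frac12|H_{r+1}(\xi)|$ of its value at $t(m)$. So on the disk,
$$\bigl|\log|H_{r+1}(\xi(t))|\bigr|\le2+(d+1)\lambda(\xi(0)).\tag{6}$$
Two distinct retired paths never meet, since they consist of simple roots.

### 4.2 Extrapolation of the remaining roots

We now prove Lemma 6. Let $m=m_0$, let $t_1=t(m)$, and let $\mathcal D$ be the disk $|t|<e^{-\pi m}$. For a nonsingular $t\in\mathcal D$, let $A_r(t)$ be $Z_r(t)$ without the retired roots. Set $A_0(t)=Z_0(t)=\{(1,0,\dots,0)\}$. Define
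$$\chi(T)=\prod_{\xi\in A_n(t)}(T-v\cdot\xi),\qquad\chi_j(T)=\sum_{\xi\in A_n(t)}\xi_j\,\frac{\chi(T)}{T-v\cdot\xi}\quad(0\le j<n).$$
Their coefficients are single-valued in $t$. They may have poles in $\mathcal D$, because roots may go to infinity.

Formula (2) gives $C_{r+1}=C_r^{d_{r+1}}\prod_{\xi\in Z_r}H_{r+1}(\xi)$, with $C_0=1$. Unrolling it, we obtain $C_n=\Pi V$, where
$$\Pi(t)=\prod_{r=0}^{n-1}\ \prod_{\xi\in A_r(t)}H_{r+1}(\xi)^{D/D_{r+1}}$$
and $V$ is the same product over the retired roots. By (6) and Lemma 3(iii), we have $\bigl|\log|V|\bigr|=O^*(D)$ on $\mathcal D$. In particular $|\Pi(0)|\ge2^{-O^*(D)}$.

Let $\Phi(t)$ be the vector of the coefficients of $\Pi\chi$ and of the $\Pi\chi_j$. By (4),
$$\|\Phi(t)\|\le|V|^{-1}\,|C_n|\,D\prod_{\xi\in Z_n(t)}(1+\|v\|_1)\|\xi\|\le2^{O^*(D)}.$$
So the singularities of $\Phi$ are removable. It is holomorphic on $\mathcal D$ and satisfies this bound there.

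Apply Lemma 2 in the variable $y=2e^{\pi m}(t-t_1)$. The unit disk in $y$ is contained in $\mathcal D$, and $t=0$ corresponds to $|y|=2e^{-\pi m}\le2^{-3m}$. Take $\delta'=2^{-3m}$ and $\delta=2^{-Q}$, with $Q=O^*(m)$ as in Section 3. To obtain $\Phi(0)$ to a precision in $O^*(D)$, it suffices to use $q=O^*(D/m)$ samples, each at precision $O^*(D+qQ)=O^*(D)$.

The sample points are within $2^{-Q}$ of $t_1$. By (ii) and Lemma 1, the sets $A_r(t)$ at these points are obtained from $A_r(t_1)$ by Newton's method. By (5), they have $k=O^*(D/m)$ elements in total.

We form $\Phi(t)$ by repeated squaring and product trees. All partial products are bounded by $2^{O^*(D)}$, by Lemma 3(iii) at $t_1$. So $O^*(D)$ bits suffice throughout. One sample costs $O^*(LkD)$, and all the samples cost $O^*(LD^3/m^2)$.

Dividing $\Phi(0)$ by its entry $\Pi(0)$ gives $\chi$ and the $\chi_j$ at $t=0$. The roots $w=v\cdot\xi$ of $\chi$ have modulus at most $2^{O^*(1)}$. By (v), (iii) and Lemma 1(a), their mutual distances are at least $2^{-O^*(D)}$, and
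$$|\chi'(w)|\ge\prod_{\xi'\in Z_n(0)}2^{-3d\lambda(\xi')}\ge2^{-O^*(D)}.$$

Let $\varepsilon$ be smaller than these distances divided by $2k$. On the circle of radius $\varepsilon$ around $w$, we have $|\chi|\ge\varepsilon|\chi'(w)|/2$. By Rouché's theorem, an approximate factorization of the rescaled polynomial at a large enough precision in $O^*(D)$ therefore gives every $w$ to the required accuracy. Finally,
$$\xi_j=\chi_j(w)/\chi'(w)$$
is computed by Horner's rule. These last steps cost $O^*(k^2D)$, and Lemma 6 is proved.

### 4.3 Certification and complexity

We refine each root $\xi$ to $O^*(\lambda(\xi))$ bits and check the hypotheses of Lemma 1(a) in exact arithmetic. This encloses each root in a small polydisk. We then sort the images of these polydisks under $\operatorname{Re}(v\cdot x)$ and check that they are disjoint. By (v) and Lemma 1(a), this check succeeds. By (iii), the whole step costs $O^*(LD)$.

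To decide reality, take an approximation $x$ with certified uniqueness radius $\varepsilon$ and error at most $\varepsilon/10$. If $\|\operatorname{Im}x\|\le\varepsilon/4$, then $\bar\xi$ lies in the ball of uniqueness, so $\xi$ is real. Otherwise $\xi$ is not real.

A certified output is correct whether or not the conclusions of Lemma 3 hold. Suppose that they hold. By (5) and Lemma 4, crossing the ring at $m$ costs $O^*(LDm)$. The total cost is
$$O^*\!\left(LDm_0+LD^3/m_0^2\right)=O^*(LD^{5/3}).$$

We now bound the cost in terms of $\kappa$. At $\xi\in Z_n(0)$, the matrix $f'(\xi)$ has a right inverse of norm $2^{O^*(1)}\kappa$. Since $f'(\xi)\xi=0$, we can subtract multiples of $\xi$ from its columns to cancel its last row. This gives $J(\xi)^{-1}$, so $\lambda(\xi)\le\Lambda$ for some $\Lambda=O^*(\log\kappa)$.

If $m\ge40d\Lambda$, Lemma 1(c) continues these $D$ roots to distinct roots in $Z_n(t(m))$ with $\lambda(\xi)\le2\Lambda$. All the paths of level $n$ are then retired. So the cost is also $O^*(LD\log\kappa)$.

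We restart with a new deformation if a run fails or exceeds the bound $O^*(LD^{5/3})$. This happens with probability at most $1/(2D)$, and it adds $O^*(LD^{2/3})$ to the expected cost. Theorem 1 follows.

## 5 Applications

### 5.1 Dense systems

We prove Theorem 2. Here $n$ is fixed, and $c$ denotes absolute constants.

Algorithm 3 only evaluates the input forms and their derivatives, at Gaussian integers of $p\le p_{\max}=O^*(D^{4/3})$ bits. We show that after a precomputation of cost $O(d^{4n/3+c}\tau^c)$, one evaluation costs $O(p(d\tau)^c)$. The method uses the tables of Kedlaya and Umans [12].

Let $h$ be one of these forms. Write each coordinate as the value at $(X,Y)=(2,\mathrm i)$ of a polynomial $a(X)+Yb(X)$ with coefficients in $\{0,\pm1\}$. Substitute $X=T^{d+1}$ and $Y=T$. The value of $h$ becomes a polynomial in $\mathbb Z[T]$ of degree $O(d^2p)$, with coefficients at most $\|h\|_1(2p)^d$. The required Gaussian integer can be read from this polynomial, since the degree in $Y$ is at most $d$.

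We compute this polynomial by evaluation and interpolation modulo $O((d\tau)^c)$ primes $P$. These primes exceed its largest possible degree, have $O(\log(d\tau))$ bits, and are found once by sieving.

It remains to evaluate $h$ at points of $\mathbb F_P^{n+1}$. Lift the coefficients and the point to $[0,P)$. The resulting integer is less than $(d+1)^{n+1}P^{d+1}$, so it is determined by its residues modulo the primes $q\le q_{\max}=O(d\log(d\tau))$.

For each pair $(P,q)$ we tabulate the lifted form on $\mathbb F_q^{n+1}$, one variable at a time, in $O(q_{\max}^{n+2})$ operations. One evaluation over $\mathbb F_P$ then costs $O((d\tau)^c)$, by table lookups and Chinese remaindering. So $L$ can be replaced by $O((d\tau)^c)$ in Theorem 1, which proves Theorem 2.

### 5.2 Nonnegativity of forms

**Corollary.** *Let $F\in\mathbb Z[x_1,\dots,x_n]$ be a form of even degree $d\ge4$, given as in Section 1, whose gradient has no nonzero complex root. A Las Vegas algorithm decides whether $F\ge0$ on $\mathbb R^n$ in $O^*(L(d-1)^{5n/3})$ expected bit operations.*

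*Proof.* For a symmetric positive definite integer matrix $S$, consider the system
$$\nabla F(x)+x_0^{d-2}Sx=0.$$
It has no root with $x_0=0$, and the root $x=0$ is simple. For $x\ne0$, the map $S\mapsto Sx$ is onto on complex symmetric matrices. So by Sard's theorem, all the roots are simple for a generic $S$.

As in Section 2, degeneracy then implies the vanishing of a nonzero resultant, of degree $O^*((d-1)^n)$ in $S$. A random diagonally dominant $S$ with entries of $O^*(1)$ bits thus makes the system nondegenerate with probability at least $\frac12$. We draw a new $S$ at each restart of Algorithm 3.

Set $x_0=1$. A real root $x\neq0$ satisfies $dF(x)=-x^{\mathsf T}Sx<0$. Conversely, suppose that $F$ takes a negative value. A minimizer $y$ of $F$ on $y^{\mathsf T}Sy=1$ satisfies $\nabla F(y)=-\alpha Sy$ with $\alpha>0$, so a positive multiple of $y$ is a root. Hence $F\ge0$ exactly when the system has a single real root. ∎

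For nonsingular quartic forms, the cost is $6.25^n$ times a polynomial in $n$ and $\tau$.
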